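# Small Abstractions with Operator Cost Partitioning Cannot Simulate Two-Dimensional Potential Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-dimensional potential heuristics correspond to transition cost partitionings over projections to two variables. Transition cost partitioning dominates operator cost partitioning when both use the same abstractions. We ask whether operator cost partitioning can catch up by using larger ones.

We construct tasks with $n$ binary variables where a two-dimensional potential heuristic is perfect in the initial state, while optimal operator cost partitioning over all Cartesian and merge-and-shrink abstractions up to size $2^{\Omega(n)}$ yields 0. In a second family, a bound of $2^{\Omega(n^{1/5})}$ holds even if every operator is split into that many copies. In a third, all abstractions with $B$ states, however represented, together achieve exactly $B-1$, for $B$ up to the optimal cost $2^{\Theta(\sqrt n)}$. These tasks have zero-cost operators, and the first separation also has a version with positive costs. Finally, if the dimension is part of the input, evaluating the best admissible and consistent potential heuristic is EXPTIME-complete, whereas the corresponding problem for operator cost partitioning is in PSPACE.

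## Introduction

Cost partitioning makes a sum of heuristics admissible by sharing costs between them. Operator cost partitioning (OCP) divides the cost of each operator (Katz and Domshlak 2010), possibly into negative parts (Pommerening et al. 2015). Transition cost partitioning (TCP) may choose a different division for every transition (Keller et al. 2016; Drexler, Seipp, and Speck 2021).

Pommerening, Helmert, and Bonet (2017) prove that the best admissible and consistent potential heuristic of dimension $k$ corresponds to an optimal TCP over projections to $k$ variables. For $k=2$ they compute it in polynomial time, and it exceeds the optimal OCP over the same projections on 43% of the tasks they could compare. Keller et al. (2016) give examples of strict dominance, also for a fixed set of abstractions.

Such comparisons leave open whether TCP adds expressive power. The advantage might disappear with patterns of size three, with Cartesian abstractions (Seipp and Helmert 2018), or with cost-partitioned merge-and-shrink abstractions (Helmert et al. 2014; Sievers et al. 2020). We therefore ask a compilability question in the style of Helmert and Domshlak (2009): *how large must abstractions be for OCP to match a two-dimensional potential heuristic?* To our knowledge, this has not been studied. Lower bounds on representing a single function (Helmert, Röger, and Sievers 2015) do not answer it, because a two-dimensional potential is already a sum of tiny tables.

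In this paper we show that polynomial size is not enough in the worst case, even with negative costs and any number of abstractions. We first identify cases where OCP does suffice. We then prove an exponential lower bound for a class that contains Cartesian and ordinary merge-and-shrink abstractions. This determines, for every dimension and every bound on the number of variables changed per operator, whether polynomial size suffices within that class. Using zero-cost operators, we obtain superpolynomial bounds also for split operators and for arbitrary abstraction mappings. Finally, we show that optimal TCP over two projections of unbounded size is harder than optimal planning itself, unless PSPACE equals EXPTIME.

## Background

We consider SAS$^+$ tasks $\Pi=\langle\mathcal V,\mathcal O,s_I,s_\star\rangle$ in transition normal form. There is a single goal state $s_\star$. Each operator $o$ has a non-negative integer cost, and its precondition $\mathit{pre}(o)$ and effect $\mathit{eff}(o)$ are defined on the same variables. We say that $o$ *mentions* these variables and *changes* those where precondition and effect differ. The *inverse* of $o$ exchanges precondition and effect and has the same cost. A transition is *free* if it costs 0 and some transition of cost 0 leads back.

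The *drop* of a function $\psi$ on a transition from $s$ to $s'$ is $\psi(s)-\psi(s')$. The function is *consistent* if no drop exceeds the cost of its transition. A *potential of dimension $k$* is a sum of real functions that each depend on at most $k$ variables. We write $h^{\rm pot}_k(s)$ for the supremum of $\varphi(s)$ over consistent potentials of dimension $k$ with $\varphi(s_\star)\le0$. A potential of dimension 1 has the same drop on all transitions of an operator.

An *abstraction* $\alpha$ maps states to abstract states. Given real transition costs $c_\alpha$, each transition $t$ from $s$ to $s'$ induces an arc from $\alpha(s)$ to $\alpha(s')$ with weight $c_\alpha(t)$. The infimum of the path weights from $\alpha(s)$ to $\alpha(s_\star)$ is $h^\alpha(s,c_\alpha)$.

A TCP over a finite collection $\mathcal A$ satisfies $\sum_{\alpha}c_\alpha(t)\le \mathit{cost}(t)$ for every transition $t$. It is an OCP if each $c_\alpha(t)$ depends only on the operator of $t$. Its *components* are $\psi_\alpha=h^\alpha(\cdot,c_\alpha)$ and its *value* is $\Phi=\sum_\alpha\psi_\alpha$, where a summand $+\infty$ takes precedence. The optimal values are $h^{\rm TCP}_{\mathcal A}$ and $h^{\rm OCP}_{\mathcal A}$. An additional superscript $+$ restricts all costs to be non-negative.

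Suppose $\varphi=\sum_\alpha\varphi_\alpha$ is consistent and $\varphi_\alpha(s)$ depends only on $\alpha(s)$. Then the drops of the $\varphi_\alpha$ form a TCP with value at least $\varphi(s)-\varphi(s_\star)$. This is one direction of the correspondence of Pommerening, Helmert, and Bonet (2017). We need the other in the following form.

**Proposition 1.** *Let $R$ be a strongly connected set of states containing $s_I$ and $s_\star$. Consider a TCP with finite value in $s_I$.*

*(a) Each $\psi_\alpha$ is finite on $R$, vanishes in $s_\star$, and drops by at most $c_\alpha(t)$ on each transition $t$ in $R$. Hence $\Phi$ is consistent on $R$ and unchanged by free transitions.*

*(b) On a free transition $t$ in $R$, the drop of $\psi_\alpha$ equals $c_\alpha(t)$.*

**Proof:** Every state in $R$ reaches the goal, which excludes $+\infty$. It is reachable from $s_I$, which excludes $-\infty$. A negative value in $s_\star$ would give a negative cycle and thus $-\infty$. The bound on drops is the triangle inequality. On a free transition the drops sum to 0, while their upper bounds $c_\alpha(t)$ sum to at most 0. So every bound is tight. □

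In our constructions, $R$ is the set of states reachable from $s_I$. The value in $s_I$ is never $+\infty$ there, and we can ignore partitionings with value $-\infty$.

Given a bipartition of the variables, a *rectangle* is the product of a set of assignments to one side and a set of assignments to the other.

**Definition 1.** *An abstraction $\alpha$ is $B$-factored if it has at most $B$ abstract states and the following holds for every set $U$ of at least two variables. There is a bipartition of $\mathcal V$, with at least a third of $U$ on each side, for which the states can be partitioned into at most $B^2$ rectangles on each of which $\alpha$ is constant. We write $\mathcal F_B$ for the collection of all $B$-factored abstractions.*

Cartesian abstractions with at most $B$ states, including projections, are $B$-factored. Their abstract states are rectangles for every bipartition.

Merge-and-shrink abstractions whose factors have at most $B$ states after shrinking are also $B$-factored. We allow any merge tree and assume, as usual, that each variable enters it once. Descend from the root, always to the child with more variables from $U$, until at most two thirds of $U$ remain. More than a third is then left. The abstraction has the form $\alpha(s)=g(\alpha'(s_1),s_2)$, where $\alpha'$ is the factor at this node, $s_1$ assigns its variables and $s_2$ assigns the rest. Fixing the values of $\alpha'$ and $\alpha$ defines a rectangle.

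## Cases Where Operator Costs Suffice

Let $\mathcal P_k$ be the collection of projections to at most $k$ variables. OCP over $\mathcal P_1$ matches potentials of dimension 1 (Pommerening et al. 2015). This extends to one more case.

**Proposition 2.** *If every operator changes at most one variable, then $h^{\rm OCP}_{\mathcal P_2}\ge h^{\rm pot}_2$.*

**Proof:** Write a consistent potential as $\varphi=\sum_P\varphi_P$, with one summand per pattern. Let $c_P(o)$ be the largest drop of $\varphi_P$ on a transition of $o$. If $o$ changes $U$, only patterns containing $U$ can have a nonzero drop. Each unmentioned variable $V$ therefore influences only the drop for $\{U,V\}$. All maxima are thus attained on one transition, so $\sum_Pc_P(o)\le\mathit{cost}(o)$. Moreover, $h^P(s,c_P)\ge\varphi_P(s)-\varphi_P(s_\star)$. □

Without negative costs, the advantage of TCP over small projections is bounded.

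**Proposition 3.** *If $\mathcal A\subseteq\mathcal P_k$ and all domains have size at most $d$, then $h^{\rm TCP+}_{\mathcal A}\le d^{k-1}h^{\rm OCP+}_{\mathcal A}$.*

**Proof:** Fix a state $s$ and a non-negative TCP. If $s$ is an abstract dead end, both sides are infinite. Otherwise, cap each component $\psi_P$ at $\psi_P(s)$. Its drops are still bounded by $c_P$.

Let $m_P(o)$ be the maximum of 0 and all its drops on $o$. If $o$ mentions no variable of $P$, then $m_P(o)=0$. Otherwise the drop depends on at most $k-1$ unmentioned variables. In both cases, a uniformly random transition $t$ of $o$ satisfies $\mathbb E[c_P(t)]\ge d^{1-k}m_P(o)$. Hence the costs $d^{1-k}m_P$ form a non-negative OCP, and its value is at least $d^{1-k}\Phi(s)$. □

## Factored Abstractions

We now show that the situation changes when operators may change two variables and costs may be negative. The idea is to force every component of an OCP to treat all binary features of a certain potential alike. A component cannot represent all of these features, so it represents none.

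### Token Tasks

For some $\gamma>0$ and infinitely many $n$, there is a connected cubic bipartite graph $G=\langle V,E\rangle$ on $n$ vertices in which every bipartition with at least $n/3$ vertices on each side is crossed by at least $\gamma n$ edges. The expanders of Marcus, Spielman, and Srivastava (2015) are an example. Fix such a graph and an edge $ab$, and let $\beta=\gamma/100$.

The task $\Pi(G,\varepsilon,K)$, for $\varepsilon\in\{0,1\}$ and an integer $K\ge1$, has one binary variable per vertex. We view a state $z$ as the set of vertices that carry a token. The initial state is $\{a,b\}$ and the goal is $\emptyset$. The operators are the following and their inverses.

- *Put* costs $\varepsilon$. It places a token on an empty vertex whose neighbors are empty.
- *Slide* costs $\varepsilon$. For a path $u,v,w$, it moves a token from $u$ to the empty vertex $w$. All neighbors of $u$ or $w$ other than $v$ must be empty. The vertex $v$ is not mentioned.
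- *Finish* costs $K$. It removes tokens from both $a$ and $b$ if their other neighbors are empty.

The inverse of a slide is a slide, so puts and slides make up $4n$ inverse pairs.

Let $q(z)=\sum_{uv\in E}z_uz_v$ count the occupied edges. Puts and slides preserve $q$, and finish lowers it by 1. Thus $Kq$ is consistent, and $h^{\rm pot}_2(s_I)=h^*(s_I)=K$.

Let $\Omega=\{z: q(z)\le1\}$. A state with $q(z)=0$ reaches $\emptyset$ by removing its tokens. A state with $q(z)=1$ reaches $\{a,b\}$ by removing its isolated tokens and then sliding the occupied edge along a shortest path in the line graph of $G$. These paths use each inverse pair at most once. They also show that $\Omega\subseteq R$.

For $F:\Omega\to\mathbb R$, the *oscillation* of a put or slide is the difference between the largest and smallest drop of $F$ on its transitions in $\Omega$. Let $\eta(F)$ be the sum of the oscillations, taking one operator from each of the $4n$ pairs. Define
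$$W(F)=F(\{a,b\})-F(\{a\})-F(\{b\})+F(\emptyset).$$

The next proof uses induced matchings in expanders, a familiar tool in knowledge compilation (Bova et al. 2014). It also uses the following result of Kaibel and Weltge (2015). If $\mathcal I$ and $\mathcal J$ are families of subsets of $\{1,\dots,m\}$ with $|I\cap J|\neq1$ for all $(I,J)\in\mathcal I\times\mathcal J$, then at most $2^m$ of these pairs are disjoint.

**Proposition 4.** *Let $F:\Omega\to\mathbb R$ take at most $B\le2^{\beta n}$ values. Suppose that for some bipartition with at least $n/3$ vertices on each side, $\{0,1\}^V$ is partitioned into at most $B^2$ rectangles, and $F$ is constant on the part of each rectangle in $\Omega$. Then $|W(F)|\le6\eta(F)$.*

**Proof:** Write $\eta=\eta(F)$ and
$$r(z)=F(z)-F(\emptyset)-\sum_{v\in z}\big(F(\{v\})-F(\emptyset)\big).$$
Then $r(\{a,b\})=W(F)$. Since $F-r$ has dimension 1, $r$ has the same oscillations as $F$.

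Every put and slide has a transition between states with at most one token, where $r$ vanishes. So none of its transitions in $\Omega$ changes $r$ by more than its oscillation. Following the paths described above gives
$$|r(z)-q(z)W(F)|\le\eta\qquad\text{for }z\in\Omega.\tag{1}$$

Greedily choose an induced matching $u_1v_1,\dots,u_mv_m$ among the crossing edges, with all $u_i$ on the same side. Each choice excludes at most 13 edges, so $m\ge\gamma n/13$ and $B^4<(3/2)^m$.

For $I,J\subseteq\{1,\dots,m\}$, let $z(I,J)=\{u_i:i\in I\}\cup\{v_j:j\in J\}$. Then $q(z(I,J))=|I\cap J|$. Classify the pairs $(I,J)$ by the rectangle containing $z(I,J)$ and by the two values $F(z(I,\emptyset))$ and $F(z(\emptyset,J))$. There are at most $B^4$ classes, each of the form $\mathcal I\times\mathcal J$. Some class contains more than $2^m$ of the $3^m$ disjoint pairs. It therefore also contains a pair with $|I\cap J|=1$.

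For this pair and a disjoint pair of the class, the quantity
$$F(z(I,J))-F(z(I,\emptyset))-F(z(\emptyset,J))+F(\emptyset)$$
is the same. It equals $r(z(I,J))-r(z(I,\emptyset))-r(z(\emptyset,J))$. By (1), it is within $3\eta$ of $W(F)$ for one pair and within $3\eta$ of 0 for the other. □

Now consider an OCP over $\mathcal F_B$ with $B\le2^{\beta n}$. Every component, restricted to $\Omega$, satisfies the assumptions of Proposition 4. For a put or slide $o$ with inverse $\bar o$, all drops of $\psi_\alpha$ lie between $-c_\alpha(\bar o)$ and $c_\alpha(o)$. The oscillations of all components on $o$ thus sum to at most $2\varepsilon$. Hence
$$W(\Phi)=\sum_\alpha W(\psi_\alpha)\le6\cdot4n\cdot2\varepsilon.$$
We also have $\Phi(\emptyset)=0$ and $\Phi(\{a\}),\Phi(\{b\})\le\varepsilon$, which bounds $\Phi(s_I)$.

If $\varepsilon=0$, the argument covers non-negative TCPs as well. They assign cost 0 to every free transition, so all oscillations vanish by Proposition 1(b).

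**Theorem 1.** *The task $\Pi(G,\varepsilon,K)$ has $n$ binary variables and $O(n)$ operators, each mentioning at most six variables and changing at most two. It satisfies $h^{\rm pot}_2(s_I)=h^*(s_I)=K$, but for $1\le B\le2^{\beta n}$,*
$$h^{\rm OCP}_{\mathcal F_B}(s_I)\le(48n+2)\,\varepsilon.$$
*For $\varepsilon=0$, also $h^{\rm TCP+}_{\mathcal F_B}(s_I)=0$.*

With $\varepsilon=1$ and $K=2^n$, all costs are positive and the ratio is exponential. With $\varepsilon=0$, projections with four states are perfect if costs may be both negative and transition-dependent. If either freedom is removed, all factored abstractions up to size $2^{\beta n}$ together give no information in $s_I$.

### Operators That Change One Variable

Proposition 2 does not extend to dimension 3. Start with $\Pi(G,0,1)$ and add a lock variable $\Lambda$ with initial and goal value $\bot$. Puts and their inverses now require $\Lambda=\bot$. Each other inverse pair $o,\bar o$ gets a lock value $\lambda_o$ and is replaced by the following operators and their inverses.

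- Change $\Lambda$ from $\bot$ to $\lambda_o$ if $\mathit{pre}(o)$ holds, at cost 0.
- Flip one of the two variables changed by $o$ if $\Lambda=\lambda_o$, at cost 0.
- Change $\Lambda$ from $\lambda_o$ to $\bot$ if $\mathit{eff}(o)$ holds, at cost $\mathit{cost}(o)$.

Let $\varphi(z,\bot)=q(z)$, and let $\varphi(z,\lambda_o)$ be the value of $q$ after overwriting $z$ with $\mathit{pre}(o)$. This potential has dimension 3. The first two operator types preserve it, and the third changes it exactly as $o$ changes $q$. It is therefore consistent, and it is perfect in $s_I$.

Each slide is simulated by a fixed sequence of four free operators. For every component of an OCP, Proposition 1(b) gives $\eta(\psi_\alpha(\cdot,\bot))=0$. We apply Definition 1 with $U=V$ and then Proposition 4, and obtain $\Phi(s_I)=0$ as before.

**Corollary 1.** *Fix $k,e\ge1$ and consider tasks whose operators change at most $e$ variables. If $k=1$ or $(k,e)=(2,1)$, then $h^{\rm OCP}_{\mathcal P_k}\ge h^{\rm pot}_k$. In all other cases there are, for infinitely many $n$, such tasks of size polynomial in $n$, with costs in $\{0,1\}$, where $h^{\rm pot}_k(s_I)=h^*(s_I)=1$ and $h^{\rm OCP}_{\mathcal F_B}(s_I)=0$ for $1\le B\le2^{\beta n}$.*

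### Operator Splitting

An *$M$-splitting* replaces each operator by at most $M$ copies of the same cost. Each copy may require additional facts, which it leaves unchanged. Wherever the original operator is applicable, some copy must be. For unbounded $M$, OCP in the split task can express every TCP.

In the token tasks, it already suffices to split each slide on its middle vertex. We now rule out such repairs by spreading each variable over a block of bits.

Let $\tau=n^4$. The task $\Pi^\uparrow(G)$ has a block of $2\tau+1$ binary variables for each vertex $v$. Let $Z_v$ be the number of ones in this block minus $\tau$. A block is *at rest* if it reads $1^\tau0^{\tau+1}$. In the goal, all blocks are at rest. The initial state differs only in that blocks $a$ and $b$ read $1^{\tau+1}0^\tau$.

The *guard* of a put or slide consists of the at most four vertices that it mentions without changing them. The operators of $\Pi^\uparrow(G)$ are the following and their inverses.

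- A *shuffle* exchanges a one and a zero within a block. It mentions only these two bits and costs 0.
- For each put or slide, and each choice of one bit in every block it changes, an operator makes the same change to the chosen bits. It requires the guard blocks to be at rest and costs 0.
- One operator of cost 1 has precondition $s_I$ and effect $s_\star$.

The potential $\sum_{uv\in E}Z_uZ_v$ has dimension 2 and is preserved by all operators of cost 0. Hence $h^{\rm pot}_2(s_I)=h^*(s_I)=1$.

We embed the token task at random, in the spirit of random restrictions (Håstad 1986). Independently for each block $v$, choose a uniform string $y_v$ with $\tau$ ones, and choose one of its $\tau+1$ zeros uniformly as the *live bit*. For $z\in\{0,1\}^V$, obtain $\iota(z)$ from $y$ by setting the live bit of each block $v$ to $z_v$. We use the same notation for subsets of the blocks. A *subcube* is the set of assignments satisfying a conjunction of facts.

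**Proposition 5.** *Let the assignments to some set of blocks be covered by at most $2^n$ subcubes. Let $p=6n\log_2n/\tau$, with $n$ sufficiently large.*

*(a) With probability at least $1-p-n^{-n}$, one subcube contains all points $\iota(z)$.*

*(b) With probability at least $1-2p^2-n^{-n}$, there is a block $v$ such that the points $\iota(z)$ with $z_v=0$ lie in one subcube, and so do those with $z_v=1$.*

**Proof:** Call a subcube *wide* if it fixes more than $6n\log_2n$ bits. For fixed $z$, each block of $\iota(z)$ is uniform among the strings with $\tau+z_v$ ones. These form at least a $1/(2\tau+2)$ fraction of all strings. The probability that some $\iota(z)$ lies in some wide subcube is therefore at most
$$2^n\cdot2^n\cdot(2\tau+2)^n\,n^{-6n}\le n^{-n}.$$

For every assignment $x$, fix a subcube $C(x)$ containing it. Let $P(x)$ be the set of bits it fixes, or $\emptyset$ if it is wide. Condition on $y$. Each bit is live with probability at most $1/\tau$, independently across blocks. This gives three bounds.

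1. The set $P(y)$ contains a live bit with probability at most $p$.
2. It contains two live bits with probability at most $p^2$.
3. With probability at most $p^2$, it contains a live bit $i$ such that $P(y^i)$ contains a live bit of another block. Here $y^i$ is $y$ with bit $i$ set.

Assume that no $\iota(z)$ lies in a wide subcube. If the first event does not occur, $C(y)$ contains all $\iota(z)$, which proves (a). If the first event occurs but the other two do not, $C(y)$ fixes exactly one live bit $i$, and $C(y^i)$ fixes no other live bit. These two subcubes prove (b). □

Fix a $2^n$-splitting of $\Pi^\uparrow(G)$, and one put or slide $o$ from each of the $4n$ inverse pairs of the token task. If $z$ has no token on the guard of $o$, let $\iota_o(z)$ be $\iota(z)$ with the guard blocks at rest. A transition from $z$ to $z'$ with $o$ is simulated by
$$\iota(z)\ \longrightarrow^*\ \iota_o(z)\ \longrightarrow\ \iota_o(z')\ {}^*\!\!\longleftarrow\ \iota(z').\tag{2}$$
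The middle step acts on live bits. The two outer parts use the same sequence of at most $4\tau$ shuffles, which we choose as a function of the guard strings $y_v$ alone.

For the middle step, condition on the random choices in the changed blocks. The copies of this operator that fit these blocks and the resting guard cover the assignments to the remaining blocks. We apply Proposition 5(a) to this cover.

For each shuffle step, condition on the guard strings. The copies that fit the current guard contents cover the assignments to all other blocks. We apply Proposition 5(b) to this cover.

The probability that any of these applications fails is at most
$$4n\,(p+n^{-n})+16n\tau\,(2p^2+n^{-n})=O(\log^2n/n).$$
For large $n$, we can therefore fix an embedding for which none fails.

Consider an OCP over $\mathcal F_B$ in the split task, with $B\le 2^{\beta n}$. Shuffles connect $\iota(\{a,b\})$ to $s_I$ and $\iota(\emptyset)$ to $s_\star$, so (2) gives $\iota(\Omega)\subseteq R$. By Proposition 1(b), the drop of $\psi_\alpha$ on each step of (2) is the cost assigned to any copy that performs it.

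The drop on the middle step is thus a constant $\kappa$. The drop on each shuffle step depends on at most one bit of $z$, so the total drop from $\iota(z)$ to $\iota_o(z)$ is an affine function $A(z)$. Consequently,
$$\psi_\alpha(\iota(z))-\psi_\alpha(\iota(z'))=A(z)+\kappa-A(z').$$
The right side is the same for all transitions of $o$ in $\Omega$, because $z'-z$ is. Hence $\eta(\psi_\alpha\circ\iota)=0$.

Apply Definition 1 with $U$ the set of live bits. Fixing the other bits turns rectangles into rectangles, so Proposition 4 yields $W(\psi_\alpha\circ\iota)=0$. Summing gives $W(\Phi\circ\iota)=0$. Free transitions connect $\iota(\emptyset)$, $\iota(\{a\})$ and $\iota(\{b\})$ to the goal, so $\Phi$ vanishes there. It follows that $\Phi(s_I)=\Phi(\iota(\{a,b\}))=0$.

**Theorem 2.** *The task $\Pi^\uparrow(G)$ has $\Theta(n^5)$ binary variables, polynomially many operators with costs in $\{0,1\}$, and $h^{\rm pot}_2(s_I)=h^*(s_I)=1$. For sufficiently large $n$, every $2^n$-splitting of it satisfies $h^{\rm OCP}_{\mathcal F_B}(s_I)=0$ for $1\le B\le2^{\beta n}$.*

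## Arbitrary Abstractions

Without any restriction on the representation, a value of 0 cannot be forced. For $B-1\le h^*(s_I)$, the single abstraction $s\mapsto\min\{h^*(s),B-1\}$ has at most $B$ states and achieves at least $B-1$. We show that all abstractions with $B$ states together may achieve no more.

Consider a tree with center $c$, a leaf $e$ attached to $c$, and $m\ge2$ paths $c,v_{i,1},\dots,v_{i,3m}$ for $0\le i<m$, called *legs*. The edge $ce$ has weight 1, and all edges of leg $i$ have weight $2^i$. States are again sets of tokens, and $q(z)$ is now the total weight of the occupied edges.

The task $\Sigma_m$ has the following operators and their inverses. Only the last type has nonzero cost.

- Puts are available on all vertices, and slides on all paths $v_{i,j},v_{i,j+1},v_{i,j+2}$. Both are defined as before.
- *Scatter* replaces a token on $c$ by tokens on all $v_{i,2}$. It requires $e$ and all $v_{i,2}$ and $v_{i,3}$ to be empty. It does not mention the $v_{i,1}$.
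- *Borrow $j$* replaces a token on $v_{j,1}$ by tokens on $e$ and on all $v_{i,1}$ with $i<j$. It requires these target vertices and all $v_{i,2}$ to be empty. It does not mention $c$.
- *Pay* costs 1. It removes a token from $e$ and mentions nothing else.

For $0\le X<2^m$ with binary digits $X_i$, let $s(X)=\{c\}\cup\{v_{i,1}:X_i=1\}$. The initial state is $s(2^m-1)$ and the goal is $\emptyset$.

All free operators preserve $q$, where borrow relies on $2^j=1+\sum_{i<j}2^i$. Pay changes $q$ by at most 1, so $q$ is consistent. One borrow and one pay lead from $s(X)$ to $s(X-1)$, and the token in $s(0)$ can be removed for free. Thus $h^{\rm pot}_2(s_I)=h^*(s_I)=2^m-1$.

Consider an OCP over abstractions with at most $B<2^m$ states. Define
$$L_\alpha(z)=\sum_{v\in z}\psi_\alpha(\{v\}),\qquad r_\alpha=\psi_\alpha-L_\alpha,\qquad f_\alpha(X)=r_\alpha(s(X)).$$
Since $\Phi(\{v\})=0$ for all $v$, we have $\sum_\alpha L_\alpha=0$. Hence $\Phi(s_I)=\sum_\alpha f_\alpha(2^m-1)$. We bound this sum in three steps.

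**Free operators preserve $r_\alpha$.** By Proposition 1(b), $\psi_\alpha$ has a constant drop on each free operator, and so does $r_\alpha$. For puts this drop is 0, as their application in $\emptyset$ shows. Therefore $r_\alpha$ vanishes on all independent sets of vertices. Every other free operator has a transition between two independent sets, obtained by leaving all unmentioned vertices empty. Its drop is thus 0 as well.

**The function $f_\alpha$ takes at most $B$ values.** The $2^m$ subsets of $\{v_{i,1},v_{i,4},\dots,v_{i,3m-2}\}$ are independent, so $L_\alpha=\psi_\alpha$ on them. As $B<2^m$, two distinct subsets $A_i^0$ and $A_i^1$ have the same value of $L_\alpha$. Name them so that some $v_{i,j}$ lies in $A_i^1\setminus A_i^0$, and let $u_i=v_{i,j+1}$. Define
$$s'(X)=\bigcup_{i}\big(A_i^{X_i}\cup\{u_i\}\big).$$
In this state, leg $i$ has exactly $X_i$ occupied edges.

Free operators lead from $s(X)$ to $s'(X)$. First apply scatter. If $X_i=0$, remove the isolated token in leg $i$. If $X_i=1$, slide the occupied edge to $v_{i,j}v_{i,j+1}$. All tokens still missing are isolated and can be added by puts. We obtain
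$$\psi_\alpha(s'(X))=L_\alpha(s'(X))+f_\alpha(X).$$
The first summand does not depend on $X$, and the left side takes at most $B$ values. This proves the claim.

**The function $f_\alpha$ grows slowly.** Let $g_\alpha=c_\alpha(\mathit{pay})-\psi_\alpha(\{e\})$. The drop of $r_\alpha$ on pay is at most $g_\alpha$, so
$$f_\alpha(X)\le f_\alpha(X-1)+g_\alpha.$$
Applying pay in $\{e\}$ shows $g_\alpha\ge0$, and $\Phi(\{e\})=0$ gives $\sum_\alpha g_\alpha\le1$.

The running maximum of $f_\alpha$ starts at $f_\alpha(0)=0$. It increases at most $B-1$ times, each time by at most $g_\alpha$. Hence $f_\alpha(2^m-1)\le(B-1)g_\alpha$, and $\Phi(s_I)\le B-1$. For $B=2^m$, the same bound follows from admissibility.

**Theorem 3.** *The task $\Sigma_m$ has $3m^2+2$ binary variables, $O(m^2)$ operators with costs in $\{0,1\}$, and $h^{\rm pot}_2(s_I)=h^*(s_I)=2^m-1$. For $1\le B\le2^m$, the optimal OCP over all abstractions with at most $B$ states has value exactly $B-1$ in $s_I$.*

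## Computational Complexity

Pommerening, Helmert, and Bonet (2017) show that checking a given potential for consistency is coNP-complete. We now show that optimization is EXPTIME-complete when the dimension is part of the input. A similar jump is known for local consistency in constraint satisfaction (Kolaitis and Panttaja 2003).

### Transition Cost Partitioning

Acceptance by alternating machines with polynomial space is EXPTIME-complete (Chandra, Kozen, and Stockmeyer 1981). We may assume that each universal control state has two successor states and leaves tape and head unchanged. Identify the control states with the nonzero elements of a cyclic group $\mathbb Z_N$.

Our task has $\ell$ variables $x$ for the tape cells and head position, and two registers $Y_1,Y_2$ with domain $\mathbb Z_N$. Its zero-cost operators induce the following transitions.

1. $(x,a,0)\to(x',a',0)$ for each existential move.
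2. $(x,a,0)\to(x,a_1,a_2)$ if $a$ is universal with successors $a_1,a_2$.
3. $(x,a,0)\to(x,0,0)$ if $a$ is an accepting control state.
4. $(x,0,a)\to(x,a,0)$.
5. $(x,0,0)\to(x',0,0)$ if $x$ and $x'$ differ in one variable.

In addition, either register can be set to any value at cost 1. The task has polynomial size and is strongly connected. Its initial state $(x_0,a_0,0)$ encodes the initial configuration, and its goal is $(x_0,0,0)$.

Consider the two projections that omit $Y_2$ and $Y_1$, respectively. By Proposition 1 and the remark before it, their optimal TCP value is the supremum of $\varphi(s_I)$ over consistent functions
$$\varphi(x,a,b)=\varphi_1(x,a)+\varphi_2(x,b)\tag{3}$$
with $\varphi(s_\star)=0$.

For such a function, type 5 forces $\varphi(x,0,0)=0$ for all $x$. Write $v(x,a)=\varphi(x,a,0)$. Equation (3) and type 4 give
$$\varphi(x,a,b)=v(x,a)+\varphi(x,0,b)\le v(x,a)+v(x,b).$$
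Types 1 to 3 therefore imply, respectively,
$$v(x,a)\le v(x',a'),\qquad v(x,a)\le v(x,a_1)+v(x,a_2),\qquad v(x,a)\le0.$$
If the machine accepts, induction over an accepting computation tree gives $\varphi(s_I)\le0$.

If it does not accept, let $v(x,a)=1$ for configurations without an accepting computation tree. Let $v$ be 0 otherwise, including for $a=0$. Then $v(x,a)+v(x,b)$ has no positive drop on types 1 to 5, and it drops by at most 1 when one register is set. It is consistent and has value 1 in $s_I$.

To transfer this to $h^{\rm pot}_k$, replace each register by $\ell+1$ *shares* whose sum modulo $N$ is its content. Operators that mention the register act on its first share and require its other shares to be 0. New free operators add 1 to one share and subtract 1 from another share of the same register. Let $k=2\ell+1$. Every consistent function (3) becomes a consistent potential of dimension $k$.

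Conversely, a consistent potential of dimension $k$ is preserved by the new operators. It thus equals its average over all ways to share the two register contents. Each of its summands omits a share of at least one register, and any $\ell$ shares of a register are uniformly distributed whatever its content. The average of this summand does not depend on that register. Hence the potential has the form (3), and it is consistent for the original task. After subtracting its goal value, the analysis above applies.

Both problems are in EXPTIME, since they are linear programs of exponential size.

### Operator Cost Partitioning

For a projection $\alpha$, consider the operator-count vectors of its simple abstract plans, and those of its simple cycles through reachable, solvable abstract states. Let $Q_\alpha\subseteq\mathbb R_{\ge0}^{\mathcal O}$ be the convex hull of the former plus the cone of the latter. Then $h^\alpha(s_I,c)=\inf_{y\in Q_\alpha}c\cdot y$ for all operator costs $c$. The duality between OCP and operator counting (Pommerening et al. 2015; 2021) states that
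$$h^{\rm OCP}_{\mathcal A}(s_I)=\min\Big\{\mathit{cost}\cdot y: y\in\bigcap_{\alpha\in\mathcal A}Q_\alpha\Big\},$$
where the minimum of the empty set is $\infty$.

The generators of each $Q_\alpha$ have polynomial encoding length. Each $Q_\alpha$ is therefore described by inequalities of polynomial length, and the vertices of the intersection have polynomial length too (Schrijver 1986, Theorem 10.2).

To verify that the value is below $K$, guess such a vertex $y$ with $\mathit{cost}\cdot y<K$ and go through the projections one at a time. For each, guess at most $|\mathcal O|+1$ vectors that witness $y\in Q_\alpha$. Verify each vector by guessing an abstract plan or closed walk step by step while counting operators. For a closed walk, also verify that its start is reachable and solvable. This takes nondeterministic polynomial space, so Savitch's theorem applies.

**Theorem 4.** *Deciding $h^{\rm TCP}_{\mathcal A}(s_I)\ge K$ is EXPTIME-complete when $\mathcal A$ is given as a list of patterns of unrestricted size, even for two patterns. Deciding $h^{\rm pot}_k(s_I)\ge K$ is EXPTIME-complete when $k$ is part of the input. The corresponding problems for $h^{\rm OCP}_{\mathcal A}$ and $h^{\rm OCP}_{\mathcal P_k}$ are in PSPACE.*

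Deciding $h^*(s_I)\ge K$ is in PSPACE as well. Unless PSPACE equals EXPTIME, the best potential heuristic of a dimension given in the input is thus harder to evaluate than the perfect heuristic it approximates.

## Conclusion

Two-dimensional potential heuristics can be optimized in polynomial time, yet in the worst case OCP cannot match them with any collection of polynomial-size abstractions. For Cartesian and merge-and-shrink abstractions, this holds even on tasks with a one-step plan, and splitting operators into polynomially many copies does not close the gap. The separation relies on negative costs: without them, TCP over binary projections gains at most a factor of the domain size.

Our tasks are artificial, and we do not know how much of this effect occurs in standard benchmarks. Theorems 2 and 3 use zero-cost operators, and it would be interesting to find tight versions for unit costs. We also leave open whether the bound for split operators can be raised from $2^{\Omega(N^{1/5})}$ to $2^{\Omega(N)}$ for tasks with $N$ variables.
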